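# Which Feature Ablation Tables Can Occur? Two False Negative Tolerances Versus Three

Claude

*Autonomous unpublished manuscript*

***Abstract*—The relevance of contextual features in diagnosis is often summarized by a table of false positive rates, with one row per feature subset and one column per false negative tolerance. We ask which tables can be the optimal rates of a single patient population. Adding features cannot hurt, and each row must be a convex trade-off. We prove that for two tolerances these are the only restrictions. For three tolerances they are not: we find a further linear inequality, which strengthens the bound used in branch and bound feature selection. Our main result shows that no efficiently checkable family of inequalities completes the description. For any fixed set of three or more tolerances, deciding whether a table can occur is NEXP-complete. It follows, with no unproved assumption, that neither possible nor impossible tables have short certificates in general. If the optimal risk thresholds are reported as well, the problem is EXP-complete.**

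***Index Terms*—Feature selection, Neyman–Pearson classification, receiver operating characteristic, comparison of experiments, computational complexity.**

## I. Introduction

Song, Hsu, Xu, and van der Schaar [1] study a system that recommends biopsy or follow-up so as to minimize the false positive rate (FPR) under a tolerance on the false negative rate (FNR). To identify relevant features, they tabulate the FPR of seven feature subsets at two tolerances, 2% and 5% (their Tables VIII–X). The columns tell different stories. Assessment history, for example, matters much more at 2% than at 5%.

How different can the columns be? For a single error criterion, it is classical that the only restriction is that more features never hurt [2], [3]. With several tolerances, however, one population must account for all columns at once. Any hidden relation between them could be used to check a table, or to discard a subset without evaluating it.

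We show that the answer changes abruptly just beyond the design of [1]. With two tolerances there are no hidden relations. With three, the relations can encode any nondeterministic computation of exponential length.

Section II reviews earlier work and Section III defines the problem. Section IV states the results. Sections V and VI give practical consequences and an example, and Section VII concludes. Proofs are in the appendices.

## II. Related Works

### A. Possible Errors of Feature Subsets

Cover and Van Campenhout [2] showed that every ordering of Bayes errors compatible with set inclusion occurs. Van Campenhout [3] extended this from orderings to numerical values. Both results concern one number per subset. The monotonicity they single out is the basis of branch and bound selection [4], which is used in [1].

### B. Nested Signals

Blackwell's theorem [5] implies that a more informative experiment can be arranged to contain a less informative one. Brooks, Frankel, and Kamenica [6] showed that this extends to all families of experiments on a partial order, over all finite state spaces, exactly when the order's graph is a forest. Juillet [7] gave related counterexamples for real-valued martingales. It is therefore known that obstructions exist when entire experiments are prescribed. Babichenko et al. [8] use secret sharing to implement such hierarchies, as do Galperti and Perego (see [8]), and prove NP-hardness of a related optimization problem.

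To our knowledge, neither the number of operating points at which obstructions begin nor the complexity of detecting them was known. Table I summarizes the comparison.

**TABLE I. Relation to Earlier Results**

| | Prescribed data | Conclusion |
|---|---|---|
| [2], [3] | One error per subset | Monotonicity suffices |
| [6], [7] | Entire experiments or marginals | Monotonicity can be insufficient |
| [8] | A persuasion objective | Optimization is NP-hard |
| This paper | Two tolerances | Monotonicity and convexity suffice |
| This paper | Three or more tolerances | Feasibility is NEXP-complete |

## III. System Model

### A. Patients and Rules

A patient has a context $x\in[0,1]^{d_X}$ and an outcome $s$, benign ($0$) or malignant ($1$). A *population* is a pair $(P_0,P_1)$ of laws of $x$ given $s$. A *rule* for a feature set $S$ is a measurable function $\phi(x_S)\in[0,1]$, the probability of recommending follow-up. Writing $P\phi$ for expectation, its FNR is $P_1\phi$ and its FPR is $1-P_0\phi$. We work with the optimal specificity

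$$G_S(\eta)=\max\{P_0\phi:\ \phi\text{ is a rule for }S,\ P_1\phi\le\eta\},$$

which is one minus the optimal FPR. By the Neyman–Pearson lemma, the maximum is attained with $P_1\phi=\eta$. The *curve* $G_S$ is concave and nondecreasing, with $G_S(1)=1$.

### B. Realizability Problem

Fix tolerances $0<\eta_1<\dots<\eta_k<1$. A *table* lists distinct nonempty feature sets $S$, each with entries $g_{S,1},\dots,g_{S,k}$. As in [1], it need not list every subset. It is *realizable* if some population has $G_S(\eta_j)=g_{S,j}$ for every entry.

A table is *admissible* if:

1. $g_{S,j}\le g_{T,j}$ whenever $S\subseteq T$;
2. for each $S$, the polygon through $(0,0)$, the points $(\eta_j,g_{S,j})$, and $(1,1)$ is concave and nondecreasing.

Every realizable table is admissible. In complexity statements, the tolerances are fixed rationals, and the input is the list of sets with rational entries in binary.

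## IV. Realizable Tables

### A. Two Tolerances

**Theorem 1:** If $k\le2$, every admissible table is realizable by finite-valued features.

Two entries determine a pair of stopping boundaries for a sequential likelihood ratio test. Larger sets have wider boundaries, so all sets can read the same stream of evidence.

*Proof:* Given in Appendix A. ■

### B. A Relation Among Three Tolerances

**Proposition 1:** Let $S\subseteq A\cap B$ and $0\le\eta_-\le\eta\le\eta_+\le1$. Every population satisfies

$$G_{A\cup B}(\eta_-+\eta_+-\eta)\ \ge\ G_S(\eta)-[G_A(\eta)-G_A(\eta_-)]+[G_B(\eta_+)-G_B(\eta)].\tag{1}$$

Starting from the best rule for $S$, one uses $A$ to move some patients to biopsy and $B$ to move others to follow-up. Section VI shows that admissibility does not imply (1).

*Proof:* Given in Appendix B. ■

### C. Three or More Tolerances

**Theorem 2:** For every fixed choice of $k\ge3$ rational tolerances, realizability is NEXP-complete under polynomial-time many-one reductions.

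Three collinear entries place a whole curve below a line, which two entries cannot do. Such upper bounds force inclusions between optimal follow-up sets. The exchange behind (1) then turns inclusions into logical clauses.

*Proof:* Given in Appendices C and D. ■

**Corollary 1:** For $k\ge3$, realizability lies in neither NP nor coNP. In particular, it is not characterized by any family of inequalities, even an infinite or nonlinear one, whose violations can be exhibited and checked in polynomial time.

### D. Tables with Known Thresholds

Optimal rules compare the probability of malignancy with a threshold $\sigma_\eta$ [1, Proposition 1]. At prevalence $\pi$, this threshold is $\pi/(\pi+(1-\pi)\theta)$, where $\theta$ is the slope of a supporting line of $G_S$ at $\eta$. A *table with thresholds* prescribes such a rational slope $\theta_{S,j}\ge0$ for each entry.

**Theorem 3:** For every fixed choice of $k\ge3$ rational tolerances, realizability of tables with thresholds is EXP-complete.

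*Proof:* Given in Appendix D, together with that of Corollary 1. ■

## V. Practical Considerations

### A. Relevant Context Selection

Backward elimination bounds a subset by its supersets. For equally spaced tolerances, (1) gives the additional bound

$$G_{A\cap B}(\eta)\le G_{A\cup B}(\eta)+[G_A(\eta)-G_A(\eta_-)]-[G_B(\eta_+)-G_B(\eta)].\tag{2}$$

It can be strictly smaller than the usual bound $\min\{G_A(\eta),G_B(\eta)\}$.

### B. Smoothness and Estimated Tables

The theorems remain true if the context density and the probability of malignancy must be Lipschitz, as in [1]. All populations we construct are finite-valued. Placing their values at separated points and adding small independent smooth noise leaves every curve unchanged.

The entries in [1] are sample errors of learned rules, so they need not be admissible. Indeed, Cases 3 and 4 of their Table IX are not monotone at 2%. Our results concern the population optima that such entries estimate.

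## VI. Numerical Example

Table II is admissible. With $A=\{1,2\}$, $B=\{2,3\}$, and $S=\{2\}$, inequality (1) would require $40\ge36-6+14=44$. So the table is not realizable. Since (1) has six terms, it stays unrealizable if each entry is changed by less than $2/3$ of a percentage point.

**TABLE II. An Impossible Table (Specificity, %)**

| Features | FNR 1% | FNR 2% | FNR 3% |
|---|---|---|---|
| $\{1,2,3\}$ | 30 | 40 | 50 |
| $\{1,2\}$ | 30 | 36 | 42 |
| $\{2,3\}$ | 22 | 36 | 50 |
| Every other nonempty set | 22 | 36 | 42 |

Given only the first three rows, monotonicity shows that feature 2 alone has an FPR of at least 64% at tolerance 2%. Bound (2) raises this to 68%.

## VII. Discussion and Future Works

The main conclusions are:

- Two tolerances are tied together only by monotonicity and convexity.
- Three tolerances obey further relations, one of which is simple enough to use in feature selection.
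- The full set of relations is NEXP-complete to decide, and EXP-complete when thresholds are supplied.

The hardness results are worst-case statements about exact entries and a growing number of features. We have not determined the complexity for entries of fixed precision, or for inputs that list all subsets.

## Appendix A: Proof of Theorem 1

We first record a standard secret sharing construction (compare [8]).

**Lemma 1.** Let finite-valued variables $Z_R$, one for each listed set $R$, be jointly distributed with $s$. There are finite-valued features for which each $G_S$ equals the curve of the observation $(Z_R:R\subseteq S)$.

*Proof:* Write $Z_R$ as a bit string. Independently for each $R$, draw $|R|$ strings uniformly subject to their bitwise sum being $Z_R$, and give one to each feature in $R$. Then $x_S$ determines $(Z_R:R\subseteq S)$. Any incomplete set of shares is uniform. Hence the law of $x_S$ given $(Z_R:R\subseteq S)$ does not depend on $s$. ■

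If $k=1$, add a larger tolerance and read its entries from the polygons. This preserves admissibility, so assume $k=2$. Let

$$u_S=g_{S,1}/\eta_1,\qquad l_S=(1-g_{S,2})/(1-\eta_2)$$

be the first and last slopes of the polygon. Either $0\le l_S<1<u_S$, or both equal $1$. If $R\subseteq S$, then $[l_R,u_R]\subseteq[l_S,u_S]$.

We use the two-point Skorokhod embedding. Under $P_1$, let $W$ be Brownian motion started at $1$ and stopped on leaving $(0,1+\max_Su_S)$. Define $dP_0=W_\infty\,dP_1$. Let $\tau_S$ be the first time that $W\notin(l_S,u_S)$, and put $Z_S=W_{\tau_S}$.

By optional stopping, $Z_S$ is the likelihood ratio of the path up to $\tau_S$. That path determines $Z_R$ for every $R\subseteq S$. So $(Z_R:R\subseteq S)$ has likelihood ratio $Z_S\in\{l_S,u_S\}$, and its curve is

$$\min\{u_S\eta,\ 1-l_S(1-\eta)\}.$$

By concavity of the polygon, this equals $g_{S,j}$ at $\eta_j$. Lemma 1 completes the proof. ■

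## Appendix B: Proof of Proposition 1

Let $r,\phi,\psi$ be optimal rules for $S,A,B$, with FNR exactly $\eta,\eta_-,\eta_+$ respectively.

Some convex combination $\phi'$ of $\min(\phi,r)$ and $r$ has FNR $\eta_-$. The function $r+\phi-\phi'$ lies between $\phi$ and $\max(\phi,r)$, so it is a rule for $A$. Its FNR is $\eta$, and therefore

$$P_0\phi'\ge G_S(\eta)+G_A(\eta_-)-G_A(\eta).$$

Likewise, some convex combination $\psi'$ of $r$ and $\max(\psi,r)$ has FNR $\eta_+$. The function $r+\psi-\psi'$ is a rule for $B$ with FNR $\eta$, so

$$P_0\psi'\ge G_S(\eta)+G_B(\eta_+)-G_B(\eta).$$

Since $\phi'\le r\le\psi'$, the function $\phi'+\psi'-r$ is a rule for $A\cup B$. Its FNR is $\eta_-+\eta_+-\eta$, and adding the two bounds gives (1). ■

## Appendix C: Proof of Theorem 2, Hardness

We reduce from Succinct 3SAT, in which a circuit outputs the three literals of a clause when given the clause's index. This problem is NEXP-complete [9, Section 20.1].

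### 1) An intermediate problem

A *test* is a partition of $I=\{0,1\}^n$ into cells marked high or low. It is given by a circuit that outputs the name and mark of an element's cell. A pair $\mu:I\to[0,\infty)$, $\xi:I\to\mathbb R$ *passes at level $t$* if $\xi(C)\ge t\mu(C)$ on high cells and $\xi(C)\le t\mu(C)$ on low cells.

**Lemma 2.** From a succinct formula one can compute, in polynomial time, eight tests and levels $t_1,\dots,t_7\in\{1,2,3\}$ with the following property. The formula is satisfiable if and only if, for some real $t_8$, a pair $(\mu,\xi)\ne(0,0)$ passes each test $j$ at level $t_j$. In that case one can take $\mu\le\xi\le3\mu$, $\xi(I)=2\mu(I)$, and $t_8\in[1,3]$.

*Proof:* That one nonconvex direction suffices for hardness is an idea of Pardalos and Vavasis [10]. The recursion below is a variant of the sawtooth expansion of the square [11].

Number the Boolean variables $0,\dots,K-1$. Take nonnegative unknowns $o$ and $y_i,\bar y_i,r_i$ for $0\le i\le K$. Impose $y_i+\bar y_i=o$, $r_K=0$, and, for $i\ge1$,

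$$y_i\le8y_{i-1},\qquad y_i\le8\bar y_{i-1},\qquad64r_{i-1}=7y_i+r_i.$$

Represent literals by $y_i$ or $\bar y_i$, and require twice the sum in each clause to be at least $o$. Finally, require

$$r_0\,o\ge y_0\bar y_0.\tag{3}$$

A nonzero solution has $o>0$, so normalize $o=1$. Let $q(y)=y(1-y)$. Since $q$ is symmetric and strictly increasing on $[0,1/2]$,

$$q(y_{i-1})\ge q(y_i/8)=(7y_i+q(y_i))/64.$$

Thus $\Delta_i=q(y_i)-r_i$ satisfies $64\Delta_{i-1}\ge\Delta_i$ and $\Delta_K\ge0$, while (3) says $\Delta_0\le0$. So equality holds throughout, and $\min(y_{i-1},\bar y_{i-1})=y_i/8\le1/8$. Rounding satisfies every clause, because three false literals sum to at most $3/8$.

Conversely, given a satisfying assignment, put $o=1$ and $y_K=0$. Set $y_{i-1}=1-y_i/8$ if variable $i-1$ is true, and $y_{i-1}=y_i/8$ otherwise. This gives a solution.

Now write the linear constraints as inequalities $\sum_u\alpha_{eu}u\ge0$, indexed by $e$, where $u$ runs over the unknowns. The integers $\alpha_{eu}\in[-64,64]$ are computable in polynomial time. Pad both index sets to powers of two, using unknowns forced to zero and trivial inequalities.

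Let $I$ consist of the triples $(u,z,\pm)$, where $z=(e,l)$ with $0\le l<64$. Order the values of $z$ cyclically. Unless stated otherwise, each element forms a singleton cell, which is high exactly when its sign is $+$.

- Tests 1 and 2 use these defaults, at levels 3 and 1. Test 3 marks all singletons low, at level 3. Test 4 marks all high, at level 1. Together they say that $\xi=3\mu$ on $+$ elements and $\xi=\mu$ on $-$ elements. Hence $\xi-2\mu=\pm\mu$.
- Test 5 has high cells $\{(u,z,+),(u,z,-)\}$, and test 6 has low cells $\{(u,z,-),(u,z+1,+)\}$, both at level 2. They say that $\mu$ is nonincreasing around a cycle. So $\mu$ depends only on $u$, and we take it as the value of $u$.
- Test 7, at level 2, has for each $e$ the high cell $\{(u,(e,l),\operatorname{sign}\alpha_{eu}):l<|\alpha_{eu}|\}$. It expresses the linear constraints.
- Test 8 has, for one fixed $z$, the high cell $\{(r_0,z,+),(y_0,z,-)\}$ and the low cell $\{(\bar y_0,z,+),(o,z,-)\}$.

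A nonzero pair passing tests 1–7 has $o>0$. It passes test 8 at level $t$ exactly when $1\le t\le3$ (from the singletons) and

$$(3-t)r_0\ge(t-1)y_0,\qquad(t-1)o\ge(3-t)\bar y_0.$$

For $1<t<3$, multiplying gives (3). At either endpoint $y_0\bar y_0=0$, so (3) holds again. Conversely, if (3) holds, choose $t$ to make the second inequality an equality. The remaining claims follow from tests 1–6. ■

### 2) The table

**Clauses.** Combine the tests into one circuit with gates of fan-in one or two and distinct output gates. Let $F_j$ be the output that equals 1 on the high cells of test $j$. We use two groups of binary *logical variables*:

- *wires*: one for each input and gate, and two more, $w^0$ and $w^1$;
- *relays*: $h^0$, $h^1$, and those introduced next.

Call an assignment *active* if $w^1=h^1=1$ and $w^0=h^0=0$. For each gate and each incorrect pattern $v_1=e_1,\dots,v_r=e_r$ on its $r\in\{2,3\}$ wires, add the clauses

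$$h_{i-1}\wedge b_i\Rightarrow h_i\vee d_i\qquad(1\le i\le r).$$

Here $h_0=h^1$, $h_r=h^0$, and the other $h_i$ are new relays. The pair $(b_i,d_i)$ is $(v_i,w^0)$ if $e_i=1$, and $(w^1,v_i)$ if $e_i=0$.

On an active assignment, this chain can be satisfied exactly when the pattern is absent. We therefore have three facts.

- **(F1)** Active satisfying assignments display correct computations, and there is one for every input in $I$.
- **(F2)** An assignment with all wires equal, or all relays equal, satisfies every clause.
- **(F3)** Each clause has the form $a\wedge b\Rightarrow c\vee d$, with distinct wires $b,d$ and distinct relays $a,c$, where $\{a,c\}\ne\{h^0,h^1\}$.

**Constants.** Let $N$ be the number of logical variables. Put

$$(p_0,p_1,p_2,p_3)=(\eta_1,\ \eta_2-\eta_1,\ \eta_3-\eta_2,\ 1-\eta_3),\qquad p=\min_ip_i\le\tfrac14,$$

$$\gamma=\frac p4,\quad\tau=\frac{p^2}{1000},\quad\rho=10\tau,\quad\kappa=160\tau,\quad\varepsilon=\frac{\tau}{4N},\quad\delta=\frac{\tau2^{-N}}5,\quad\zeta=2\delta\varepsilon.$$

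**Masses and gains.** Identify a binary variable with the event that it equals 1, and write $\nu=P_0-P_1$. Add two variables $L,U$, and four new variables $L_b,U_b,L_c,U_c$ for each clause. Prescribe the following values.

| Variable $v$ | Mass $P_1(v)$ | Gain $\nu(v)$ |
|---|---|---|
| $w^0,h^0$ | $\eta_2$ | $\gamma$ |
| $F_1,\dots,F_8$ | $\eta_2$ | $\gamma+\zeta+\tau/2$ |
| Other logical variables | $\eta_2$ | $\gamma+\zeta$ |
| $L$ | $\eta_1$ | $\gamma$ |
| $U$ | $\eta_3$ | $\gamma+\zeta$ |
| $L_b,L_c$ | $\eta_1$ | $\gamma+2\rho$ |
| $U_b$, resp. $U_c$ | $\eta_3$ | $\nu(b)+2\rho$, resp. $\nu(c)+2\rho$ |

All gains lie in $[\gamma,\gamma+21\tau]$.

**Conditions.** For a set $S$ of variables, an *$S$-cell* is an event that fixes all their values. A union $E$ of $S$-cells is *$\lambda$-optimal on $S$* if it maximizes $\nu(E)-\lambda P_1(E)$ among such unions. Equivalently, $\nu\ge\lambda P_1$ on its cells and $\nu\le\lambda P_1$ on the others. Consequently,

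$$E\text{ is }\lambda\text{-optimal},\ E'\text{ is }\lambda'\text{-optimal},\ \lambda>\lambda'\quad\Longrightarrow\quad E\subseteq E'.\tag{4}$$

Here and below, inclusions ignore events that are null under both laws.

A *condition* $(S,\lambda,m,g)$ requires $\nu(E)-\lambda P_1(E)\le g-\lambda m$ for all unions $E$ of $S$-cells. To *declare* a variable $\lambda$-optimal is to impose this condition with its mass and gain as $m$ and $g$.

Let $S_0=\{w^0,w^1,h^0,h^1,L,U\}$. For $1\le j\le8$, let $S_j$ consist of $w^0,w^1,h^0,h^1$ and the outputs of test $j$. Impose the following.

- **(I)** For each inclusion $v\subseteq v'$ below, declare $v$ to be $\gamma$-optimal and $v'$ to be $(-\gamma)$-optimal on $\{v,v'\}$. The inclusions are $L\subseteq w^0\subseteq U$, $L\subseteq h^0\subseteq U$, and, for each clause,
$$L_b\subseteq b\subseteq U_b,\qquad L_c\subseteq c\subseteq U_c,\qquad a\subseteq U_c,\qquad L_b\subseteq d.$$
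- **(II)** For each clause and each $\lambda\in\{0,\rho\}$, impose $(\{b,c,L_b,U_b,L_c,U_c\},\ \lambda,\ \eta_1+p_2,\ \gamma+4\rho)$.
- **(III)** Declare $w^1$ to be $0$-optimal on $S_0$.
- **(IV)** For $j\le7$, declare $F_j$ to be $\delta t_j$-optimal on $S_j$.

**Rows.** Each variable becomes a feature. The table has three kinds of rows.

- A variable $v$ of mass $m$ and gain $g$ has the row $\{v\}$. Its entries are read from the polygon through $(0,0)$, $(m,m+g)$, and $(1,1)$.
- A condition $(S,\lambda,m,g)$ has a row consisting of $S$ and one new feature, with entries $\min\{1,\ \eta_j+g+\lambda(\eta_j-m)\}$. Since $g\le2\gamma$ and $|\lambda|\le\gamma$, the first three entries are not truncated.
- The last row consists of $S_8$ and one new feature. Let $g_8$ be the gain of $F_8$, and put $\Lambda_\lambda(\eta)=\eta+g_8+\lambda(\eta-\eta_2)$. The entry at $\eta_2$ is $\eta_2+g_8$. The other entries are read from $\min\{1,\ \Lambda_0+\delta p,\ \Lambda_{4\delta}+\delta p\}$.

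This table is computable in polynomial time.

### 3) A realization gives a satisfying assignment

Take any realizing population. For each variable $v$, choose an optimal rule for $\{v\}$ whose FNR is the prescribed mass. Turn it into an event, again called $v$, using an independent coin. These events have the prescribed masses and gains.

Every union $E$ of $S$-cells defines a rule for $S$, so $P_0(E)\le G_T(P_1(E))$ for all $T\supseteq S$. A concave function that meets a line at three points lies below it everywhere. Hence (I)–(IV) hold. Moreover, $F_8$ attains the entry of the last row at $\eta_2$. A supporting line there shows that $F_8$ is $\lambda_8$-optimal on $S_8$ for some real $\lambda_8$.

By (4), all inclusions in (I) hold. For a clause, the events

$$B_b=L_b\cup(U_b\setminus b),\qquad B_c=L_c\cup(U_c\setminus c)$$

therefore have mass $\eta_1+p_2$ and gain $\gamma+4\rho$. By (II) and (4), $B_c\subseteq B_b$. It follows that

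$$(a\cap b)\setminus c\ \subseteq\ b\cap B_c\ \subseteq\ b\cap B_b=L_b\ \subseteq\ d.$$

So every clause holds almost surely.

Next, $\nu(U\setminus w^0)=\zeta>0$, so some $S_0$-cell $C\subseteq U\setminus w^0$ has $\nu(C)>0$. The events $w^1$, $h^1$, and $L\cup(U\setminus h^0)$ all have gain $\gamma+\zeta$. By (III) they are $0$-optimal, so each contains $C$. Since $L\subseteq w^0$, the cell $C$ avoids $L$ and therefore avoids $h^0$. Thus the active event is not null.

Define

$$\mu(i)=P_1(\text{active, input }i),\qquad\xi(i)=\nu(\text{active, input }i)/\delta.$$

This pair is nonzero. By (F1), the active $S_j$-cells correspond to the cells of test $j$. So the pair passes all tests, with $t_8=\lambda_8/\delta$. By Lemma 2, the formula is satisfiable.

### 4) A satisfying assignment gives a realization

Take $(\mu,\xi)$ as in the last sentence of Lemma 2, scaled so that $\mu(I)=\varepsilon$. By (F1), identify each $i\in I$ with one active satisfying assignment. Regard $\mu_1=\mu$ and $\mu_0=\mu+\delta\xi$ as measures on these assignments. Their totals are $\varepsilon$ and $\varepsilon+\zeta$.

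**The logical variables and $L,U$.** Let $\top$ and $\bot$ be the point masses at which all these variables equal 1 and 0, respectively. In every other component below, $L=0$ and $U=1$.

- $\mathbf1$ and $\mathbf0$ are the point masses with all logical variables equal to 1 and 0. In $\mathbf0_v$, only the logical variable $v$ equals 1.
- Under $D$, the wires are independent fair bits, and all relays equal one further fair bit.
- Under $D'$, the relays are independent fair bits except that $h^0=h^1$, and all wires equal one further fair bit.

For logical $v$, let $m_{s,v}=\mu_s(v=0)$, except that $m_{0,v}=\varepsilon$ for $v\in\{w^0,h^0\}$. Set

$$
\begin{aligned}
Q&=p_0\top+(p_1-\kappa)\mathbf1+\kappa(D+D')+(p_2-\kappa)\mathbf0+p_3\bot,\\
P_1&=Q+\mu_1-\varepsilon\mathbf1+\sum_vm_{1,v}(\mathbf0_v-\mathbf0),\\
P_0&=Q+\mu_0-\varepsilon\mathbf1+\sum_vm_{0,v}(\mathbf0_v-\mathbf0)+\gamma\top-(\gamma+\zeta)\bot+\tau\sum_{j=1}^8(2F_j-1)D.
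\end{aligned}
$$

These are probability laws, because $8\tau\le\kappa\le p/25$, $\sum_vm_{s,v}\le\tau$, and $\gamma+\zeta\le p$. By (F1) and (F2), they are supported on satisfying assignments. Substitution gives the prescribed masses and gains, and the inclusions involving $L,U$ hold. Also $|m_{0,v}-m_{1,v}|\le\zeta$, so in the $\ell^1$ norm

$$\|P_1-Q\|\le\tau,\qquad\|\nu-\gamma(\top-\bot)\|\le9\tau.\tag{5}$$

**Condition (III).** The terms in $F_j$ average to zero on each $S_0$-cell. The terms in $m_{s,v}$ contribute nothing to $\nu$ there: either $\mathbf0_v$ and $\mathbf0$ share a cell, or $m_{0,v}=m_{1,v}$. So $\nu$ equals $\gamma$ on the cell of $\top$, $\zeta$ on the active cell, $-\gamma-\zeta$ on the cell of $\bot$, and zero elsewhere. This gives (III).

**Condition (IV).** Let $j\le8$. On active $S_j$-cells, $P_1=\mu$ and $\nu=\delta\xi$, so test $j$ supplies the signs required for $\delta t_j$-optimality. We claim that every inactive $S_j$-cell $C$ satisfies

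$$\nu(C)\ge4\delta P_1(C)\ \text{ if }F_j=1,\qquad\nu(C)\le0\ \text{ if }F_j=0.\tag{6}$$

Suppose $h^0=h^1$ on $C$. Then $D(C)\ge2^{-N}$, so the last term of $P_0$ contributes at least $5\delta$ in the required direction. The terms in $\top$ and $\bot$ have the required signs. The terms in $m_{s,v}$ contribute at most $N\zeta\le\delta$ in absolute value. This proves (6) for $C$.

The only other inactive cell with positive mass is that of $\mathbf0_{h^0}$, where $F_j=0$ and $\nu=0$. Thus (6) holds, and $F_j$ is $\delta t_j$-optimal on $S_j$ for every $j\le8$.

**Condition (II).** For each clause, draw a bit $\beta$ given $s$ and the logical variables, independently across clauses. Put

$$L_b=b\wedge\beta,\quad U_b=b\vee\beta,\quad L_c=c\wedge\beta,\quad U_c=c\vee\beta.$$

Force $\beta=1$ on $\{a=1,c=0\}$ and $\beta=0$ on $\{b=1,d=0\}$. These events are disjoint because the clause holds. This ensures the remaining inclusions in (I).

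On each $(b,c)$-cell, the mass of $\{\beta=1\}$ can be chosen anywhere in an interval. By (F3), the intervals under $Q$ are as shown, together with the values we want.

| $(b,c)$ | Interval under $Q$ | Target under $P_1$ | Target under $P_0$ |
|---|---|---|---|
| 11 | $[0,\ \eta_2-5\kappa/8]$ | $\eta_1-\kappa/4$ | $\eta_1-\kappa/4+\gamma+\rho$ |
| 10 | $[\kappa/8,\ 3\kappa/8]$ | $\kappa/4$ | $\kappa/4+\rho$ |
| 01 | $[0,\ \kappa/2]$ | $\kappa/4$ | $\kappa/4+\rho$ |
| 00 | $[\kappa/8,\ p_2+p_3-\kappa/2]$ | $p_2-\kappa/4$ | $p_2-\kappa/4+\rho$ |

Under $Q+\gamma(\top-\bot)$, the first upper endpoint rises by $\gamma$ and the last falls by $\gamma$. If $\rho$ is omitted, each target lies at least $\kappa/8=20\tau$ inside its reference interval. By (5), the true endpoints differ from the reference endpoints by at most $10\tau$. Since $\rho=10\tau$, all targets are attainable.

The targets give the four new variables their prescribed masses and gains. The cells in (II) are those of $(b,c,\beta)$. Each cell with $\beta=1$ has $\nu\ge\rho$, and each with $\beta=0$ has $\nu\le9\tau-\rho<0$. So $\beta$ is both $0$-optimal and $\rho$-optimal. It has mass $\eta_1+p_2$ and gain $\gamma+4\rho$, which proves (II).

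**Condition (I).** For a listed inclusion $v\subseteq v'$, the cell $v$ has $\nu\ge\gamma$ and the complement of $v'$ has $\nu\le-\gamma$. The cell $v'\setminus v$ has $P_1$-mass at least $p$, and $|\nu|\le21\tau\le\gamma p$ there. These are the required signs.

**The new features.** Blackwell's theorem for two states [5] says that if one finite experiment's curve dominates another's, the latter is obtained from the former by a random map independent of $s$.

Let $H$ be concave, nondecreasing, and piecewise linear, with $G_S\le H\le1$. It is the curve of a finite experiment $Z$, with one outcome for each linear piece and one for the mass $H(0)$. Couple $Z$ and $x_S$ by Blackwell's theorem, and draw a new feature from the law of $Z$ given $(x_S,s)$. The enlarged set then has curve $H$. No other row is affected, because each new feature occurs in only one row.

For a condition, take $H(\eta)=\min\{1,\ \eta+g+\lambda(\eta-m)\}$. For the last row, take

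$$H=\min\{1,\ \Lambda_{\delta t_8},\ \Lambda_0+\delta p,\ \Lambda_{4\delta}+\delta p\}.$$

We have already shown that $G_{S_8}\le\Lambda_{\delta t_8}$. For $\lambda\in\{0,4\delta\}$, (6) shows that $F_8$ can fail to be $\lambda$-optimal only on active cells. The total loss there is at most $3\delta\varepsilon\le\delta p$. Hence $G_{S_8}\le H$.

Finally, $H(\eta_2)=\eta_2+g_8$. If $|\eta-\eta_2|\ge p$, then $1\le t_8\le3$ makes the term $\Lambda_{\delta t_8}$ redundant. So $H$ has the prescribed entries, and the table is realized. ■

## Appendix D: Completion of Theorem 2, and Proofs of Corollary 1 and Theorem 3

**Membership in NEXP.** Suppose the table has $\ell$ entries. We claim that it is realizable exactly when there are slopes $\theta_{S,j}\ge0$ and laws $P_0,P_1$ of $\ell$ bits $Z_{S,j}$ such that:

1. $P_1(Z_{S,j}=1)=\eta_j$ and $P_0(Z_{S,j}=1)=g_{S,j}$;
2. on each cell of $(Z_{R,i}:R\subseteq S,\ i\le k)$, the quantity $P_0-\theta_{S,j}P_1$ is nonnegative if $Z_{S,j}=1$ and nonpositive otherwise.

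For necessity, round optimal rules with independent coins and take supporting slopes. For sufficiency, apply Lemma 1 to $Z_S=(Z_{S,j})_j$ and use the Neyman–Pearson lemma.

With slack variables, these constraints read $M(\theta)y=b$, $y\ge0$. The matrix has size $2^{O(\ell)}$ and entries affine in $\theta\in\mathbb R^\ell$. A feasible system has a solution supported on linearly independent columns.

Guess these columns and call their matrix $A(\theta)$. Put $\Delta=\det(A^{\mathsf T}A)$ and $u=\operatorname{adj}(A^{\mathsf T}A)A^{\mathsf T}b$. It remains to decide whether some $\theta\ge0$ satisfies

$$\Delta>0,\qquad u\ge0,\qquad Au=\Delta b.$$

These are $2^{O(\ell)}$ polynomial conditions of degree $2^{O(\ell)}$ in $\ell$ variables, computable by interpolation in exponential time. By Renegar's theorem [12], feasibility of $r$ conditions of degree at most $q$ in $\ell$ real variables is decidable in time $(rq)^{O(\ell)}$ times a polynomial in the coefficient length. This is exponential in the input length, which completes Theorem 2. ■

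**Corollary 1.** Membership in NP would give NP = NEXP. Membership in coNP would give coNP = EXP = NEXP, and hence again NP = NEXP, since EXP is closed under complement. Both contradict the nondeterministic time hierarchy theorem [13]. ■

**Theorem 3.** When $\theta$ is given, the system above is a linear program of exponential size. So the problem is in EXP.

For hardness, reduce from Succinct Circuit Value, which is EXP-complete [9, Section 20.1], with AND and NOT gates. In Lemma 2, use one unknown $0\le y\le o$ for each gate, with these constraints:

- a constant gate equals $0$ or $o$;
- a NOT gate satisfies $y=o-y'$;
- an AND gate satisfies $y\le y'$, $y\le y''$, and $y\ge y'+y''-o$;
- the output equals $o$.

A nonzero solution exists exactly when the circuit outputs 1, and tests 1–7 encode this system.

Apply Appendix C with an arbitrary eighth test, omitting the last row of the table. The curves built there for all remaining rows do not depend on the solution. We can therefore list their supporting slopes in advance, and both directions of the reduction hold unchanged. ■
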